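# Exciting Every Layer Does Not Prevent Memorization: Robustness to Hidden-Layer Perturbations Costs log₂ log n Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Perturbing the input of a linear model during training restricts the functions it can fit. Nar and Sastry proposed to regularize a deep network in the same way, with worst-case $\ell_\infty$ perturbations before every affine layer. We determine how much this requirement restricts networks with saturating activations and arbitrary weights and widths. For any fixed positive radius below a quarter of the activation range, the least depth that computes a Boolean function under all such perturbations is $\log_2\log n+O(1)$, for **every** function that depends on $n$ inputs. From one quarter on, no function that depends on two or more inputs can be computed at any depth. The upper bound extends to separated classes of real-valued data. It also shows that $N$ random points with arbitrary labels can be fitted with zero perturbed loss by $\log_2\log\log N+O(1)$ layers. The construction uses a data-independent layer that raises the richness of the activations from $\theta$ to order $\sqrt\theta$, even when the perturbation is much larger than the informative part of the signal.

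## 1. Introduction

A linear classifier that tolerates input perturbations can be sensitive to only a few features. If $w^\top(x+d)+b$ separates the origin from the basis vectors $e_1,\dots,e_n$ for all $\|d\|_\infty\le\epsilon$, then $|w_k|>2\epsilon\|w\|_1$ for every $k$, and so $n<1/(2\epsilon)$. Nar and Sastry (2019; 2020) related such perturbations to norm penalties and to persistency of excitation in adaptive control. They proposed inserting them throughout a network:

$$h_0(x;d)=x,\qquad h_j(x;d)=\sigma\big(W_j[h_{j-1}(x;d)+d_j]+b_j\big)\quad\forall j\in[L].\tag{1}$$

Here $f=h_L$ is scalar, and $d$ ranges over $\mathcal D_\epsilon=\{d:\|d_j\|_\infty\le\epsilon\ \forall j\}$. Their training algorithm minimizes

$$\sum_{i}\tfrac12\Big(y_i-\min_{d\in\mathcal D_\epsilon}f(x_i;d)\Big)^2+\tfrac12\Big(y_i-\max_{d\in\mathcal D_\epsilon}f(x_i;d)\Big)^2.\tag{2}$$

In their experiments, training margins predicted test margins when every layer was perturbed, but not when only the input was. This raises a basic question: which classifiers does the excitation of hidden layers rule out?

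The question requires a ceiling on the activations, because a ReLU network can be rescaled until its hidden perturbations are negligible. Consider first a ReLU network whose activations stay at most 1 on $\{0,1\}^n$ for all $d\in\mathcal D_\epsilon$. A node that is positive at some unperturbed input can be raised by $\epsilon\|w\|_1$, so its weights satisfy $\|w\|_1\le1/\epsilon$. The largest value of $\sum_k|h(e_k;0)-h(0;0)|$ over the nodes $h$ of a layer therefore grows by at most a factor $1/\epsilon$ per layer. For fixed $\epsilon$, such a network needs $\Omega(\log n)$ layers to compute the OR of $n$ bits.

We show that the answer changes exponentially when nodes are allowed to saturate. From now on, $\sigma$ is any nondecreasing function with limits 0 and 1 at $-\infty$ and $+\infty$. We call it *hard-saturating* if it equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$, as the clipped ReLU $\min\{(z)_+,1\}$ and the threshold $\mathbb I\{z>0\}$ do.

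### 1.1. Outline and Contributions

1. In Section 2, we determine the least depth of every Boolean function under excitation, up to an additive constant, and we show that $1/4$ is the critical radius. We also give upper and lower bounds for real-valued data.
2. In Section 3, we introduce a notion of richness for perturbed activations, and a layer that improves it at a square-root rate.
3. In Section 4, we show that the cost (2) can vanish on random labels at a depth that is triply logarithmic in the sample size.

### 1.2. Related Work

Wei and Ma (2020) bound the test error through an all-layer margin together with norms of the weights. Width-independent bounds such as those of Bartlett (1998) and Shamir (2026) also constrain the weights. Fathollah Pour and Ashtiani (2022) allow arbitrary weights in noisy sigmoid networks, and their bound grows with the width. We restrict neither quantity. The memorization results of Vershynin (2020) and Egosi et al. (2025) assume exact hidden layers; the latter allow perturbed inputs.

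Computation with unreliable components goes back to von Neumann (1956). The bounds of Evans and Schulman (1999) and Zhou et al. (2021) concern independent random faults, and Maass and Orponen (1998) study analog noise in recurrent computation. In (1), the fan-in is unlimited and every node is perturbed adversarially. We know of no published determination of the depth in this model.

The proofs borrow several ideas. Without perturbations, wide random layers mix tensor powers of their input (Daniely et al., 2016), and their composition corresponds to a branching process (Liang and Tran-Bach, 2022). Our task is to preserve this effect under adversarial perturbations. We use Fourier features (Rahimi and Recht, 2007) and the linear algebra of unambiguous state discrimination (Chefles, 1998). Reading many coordinates from the phase of one linear form is the idea of Jordan (2005). The lower bound uses perturbations as a dither (Zames and Shneydor, 1976), built with the truncation argument familiar from Grothendieck's inequality (Maurey, 1974; Pisier, 2012).

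## 2. Depth Required by Persistent Excitation

A network *separates* $X_0,X_1\subseteq[0,1]^n$ at radius $\epsilon$ if, for all $d\in\mathcal D_\epsilon$, it satisfies $f(x;d)\le1/3$ on $X_0$ and $f(x;d)\ge2/3$ on $X_1$. It *computes* a Boolean function $F$ if it separates $F^{-1}(0)$ and $F^{-1}(1)$. Define

$$\ell_\epsilon(K)=\log_2\Big(1+\frac{\log K}{\log(1/\epsilon)}\Big).$$

Fix $\epsilon_0\in(0,1/4)$. Throughout, $C$ denotes constants that depend only on $\epsilon_0$.

**Theorem 1.** *Let $F:\{0,1\}^n\to\{0,1\}$ depend on all of its $n\ge2$ inputs. If $0<\epsilon\le\epsilon_0$, the least depth $L^*$ of a network that computes $F$ at radius $\epsilon$ satisfies*

$$\ell_\epsilon(n)-4\le L^*\le\ell_\epsilon(n)+C.$$

*If $\epsilon\ge1/4$, no network computes $F$.*

Thus OR and the hardest function of $n$ bits need the same depth, up to an additive constant. The proof is in Appendix A. Its two bounds follow from results for general data, which are proved in Appendices B and C.

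**Theorem 2.** *Let $0<\epsilon\le\epsilon_0$ and $0<\gamma\le1$. Suppose that $\|x-x'\|_\infty\ge2\epsilon+\gamma$ for all $(x,x')\in X_0\times X_1$. Choose $K$ in either of the following ways:*

*(i) $K=2n/\gamma$.*

*(ii) $K=2\log(4N)/(\rho\gamma)$, provided that the classes have $N$ points in total and some probability vector $\mu$ on $[n]$ satisfies $\mu\{k:|x_k-x'_k|\ge2\epsilon+\gamma\}\ge\rho>0$ for every such pair.*

*Then a network with at most $\ell_\epsilon(K)+C$ layers and width at most $(2n)^{K^C}$ separates the classes at radius $\epsilon$. Given these parameters, only its last $C$ layers depend on the data. If $\sigma$ is hard-saturating, then $f(x;d)=y$ for all $x\in X_y$ and $d\in\mathcal D_\epsilon$.*

Robustness to input perturbations alone already requires $\|x-x'\|_\infty>2\epsilon$. With any fixed slack in this condition, robustness in all layers is therefore available at depth $\log_2\log n+O(1)$.

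**Theorem 3.** *Let $0<\epsilon\le1/4$. If an $L$-layer network separates $X_0$ and $X_1$ at radius $\epsilon$, then some probability vector $\mu$ on $[n]$ satisfies*

$$\sum\nolimits_{k}\mu_k(x_k-x'_k)^2\ge\epsilon^{\,9\cdot2^L}\qquad\forall(x,x')\in X_0\times X_1.$$

## 3. Richness of Perturbed Activations

Let $\sigma$ be hard-saturating, and consider a layer with $M$ nodes. A *pattern of class $y$* is an output $h\in[0,1]^M$ of this layer for some $x\in X_y$ and $d\in\mathcal D_\epsilon$. A *completion* of $h$ is any $s\in[0,1]^M$ that agrees with $h$ wherever $h_k\in\{0,1\}$. Given a probability vector $\mu$ on the nodes, inner products and operators refer to $L^2(\mu)$.

**Definition 1.** The layer is *$(\theta,\delta)$-rich* if there are $\mu$ and operators $E_0,E_1\succeq0$ with $E_0+E_1\preceq I$ such that every pattern $h$ of class $y$, and every completion $s$ of $h$, satisfy

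$$\langle s,E_ys\rangle\ge\theta,\qquad\langle s,E_{1-y}s\rangle\le\delta,\qquad\mu\{k:h_k\notin\{0,1\}\}\le\delta.$$

In words, each class puts energy $\theta$ into directions that the other class barely excites.

Write $u=h+d_j$ for the perturbed output of a layer, and let $G_\tau=\tau\mathbb Z\cap[-1/\tau,1/\tau]$. The *enrichment layer* with parameters $(m,\tau)$ consists of all nodes

$$\sigma\Big(\frac1\tau\Big[\sum_{l=1}^m\omega_lu_{k_l}-b\Big]\Big),\qquad k\in[M]^m,\quad\omega\in G_\tau^m,\quad b\in G_\tau.\tag{3}$$

With $m$ of order $1/\theta$ and $\tau$ small, this layer raises the richness to order $\sqrt\theta$. Appendix B proves this, and the mechanism is as follows.

The sum $t=\sum_l\omega_lu_{k_l}$ has size about $\sqrt m$. As a function of $b$, the step $\mathbb I\{b<t\}$ has a fraction of order $1/\sqrt m$ of its energy at frequencies $\lambda\in[1,2]$. At each such frequency it carries the phase $e^{\mathrm i\lambda t}$, which is a tensor product of $m$ identical factors. A fixed linear filter in $\omega_l$ recovers the saturated bits of $h$ from each factor *exactly*, whatever the perturbation was. Finally, $m$ clean copies of a signal with richness $1/m$ have constant richness.

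**Construction 1** (Separation under excitation)

1. Compare each input coordinate with a grid of thresholds.
2. Append enrichment layers, starting with $m$ polynomial in $K$ and replacing $m$ by a constant multiple of $\sqrt m$ each time, until $m=O(1/\epsilon)$.
3. Append $C$ layers that test the size of $\langle s,E_1s\rangle$.

## 4. Consequences for Regularization

The random-label test of Zhang et al. (2017) can now be applied to the cost (2).

**Corollary 1.** *Let $\sigma$ be hard-saturating and $0<\epsilon\le\epsilon_0$. Draw $N$ independent uniform points from $\{0,1\}^n$, where $16\le N\le e^{n/16}/10$. With probability at least $0.99$, every binary labeling of these points is fitted with cost (2) equal to zero by a network of depth at most $\log_2\log\log N+C$ and width at most $n^{(\log N)^C}$.*

*Proof.* By Hoeffding's inequality, two points differ in fewer than $n/4$ coordinates with probability at most $e^{-n/8}$. Take a union bound over pairs, and apply Theorem 2(ii) with uniform $\mu$, $\rho=1/4$ and $\gamma=1/2$. ∎

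With fair-coin labels, these networks have test error $1/2$. Hence, in high dimension, a generalization guarantee for all $L$-layer networks with zero cost (2) needs at least $\exp(\exp(2^{L-C}))$ samples once $L$ is large.

## 5. Discussion

**Saturation.** For fixed $\epsilon$, ReLU networks that stay below their ceiling need $\Omega(\log n)$ layers for OR. Networks that clip at the ceiling need only $\log_2\log n+O(1)$ layers for any function. The way in which activations are kept bounded therefore changes the effect of excitation exponentially.

**Euclidean margins.** Theorem 3 turns $\ell_\infty$ robustness of all layers into a weighted Euclidean margin that is independent of the dimension. Input robustness alone gives no such margin. The OR function is input-robust at every radius below $1/2$, while its best squared weighted margin is $1/n$.

**Width and training.** Our results concern the existence of networks, and they do not say that gradient descent finds them. The constants are not optimized. For thresholds and clipped ReLUs, exponential size is unavoidable for most Boolean functions, since the VC dimension is polynomial in the size (Bartlett et al., 2019). We have not determined the least depth of OR at polynomial width.

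# Appendices

## A. Proof of Theorem 1

The upper bound is Theorem 2(i) with $\gamma=1/2$, since $\ell_\epsilon(4n)\le\ell_\epsilon(n)+1$.

For each $k$, some two inputs with different labels differ only in coordinate $k$. Theorem 3 then gives $\mu_k\ge\epsilon^{9\cdot2^L}$ for all $k$, so $n\le\epsilon^{-9\cdot2^L}$. Hence $1+\log n/\log(1/\epsilon)\le10\cdot2^L$, which proves the lower bound.

Now let $\epsilon\ge1/4$. Say that $h$ lies *between* $h'$ and $h''$ if this holds in every coordinate. For such vectors in the unit cube, $\Delta=h-(h'+h'')/2$ satisfies $\|\Delta\|_\infty\le1/2$. Perturb $h$ by $-\Delta/2$ and the other two vectors by $\Delta/2$. The first vector becomes the midpoint of the others. After an affine map and a monotone activation, it again lies between them.

By induction over the layers, if $x$ lies between $x'$ and $x''$, then some admissible output at $x$ lies between admissible outputs at $x'$ and $x''$. If the network computes $F$, it follows that $F(x')=F(x'')$ implies $F(x)=F(x')$.

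Take $x,x'$ that differ only in coordinate $k$ and have different labels. If $z_k=x_k$, then $x$ lies between $z$ and $x'$, which forces $F(z)=F(x)$. Likewise, $z_k=x'_k$ forces $F(z)=F(x')$. So $F$ depends only on coordinate $k$, a contradiction. ∎

## B. Proof of Theorem 2

We may assume that both classes are nonempty. Until the last step, let $\sigma$ be hard-saturating. Fix three functions, independently of all parameters.

- The density $p(\omega)=\frac2\pi(1+\omega^2)^{-2}$, which has mean 0 and variance 1.
- A smooth, compactly supported $\varphi:\mathbb R\to[0,1]$ that equals 0 on $[-\frac12,\frac12]$ and 1 on $[\frac34,\frac52]$. Its Fourier transform decays rapidly, so $\varphi(t)=\int a(\omega)e^{\mathrm i\omega t}p(\omega)\,d\omega$ for some $a\in L^2(p)$. Put $\kappa=1/\|a\|_{L^2(p)}\le1$.
- The function $\psi(t)=\mathbb Ee^{\mathrm i\zeta t}$, where $\zeta$ has a smooth even density supported in $[-\frac14,\frac14]$. It is a real Schwartz function, and $\psi(t)^2\ge2\psi(t)-1\ge1-t^2/16$.

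The next definition is used only in the analysis.

**Definition 2.** A layer is *$(m,\delta)$-readable* if there are a probability vector $\mu$, finitely many operators $(E_o)_{o\in O}$ with $E_o\succeq0$ and $\sum_oE_o\preceq I$, and a rule $R:(O\cup\{?\})^m\to\{0,1,?\}$ with the following property. Let $s$ be any completion of a pattern of class $y$. Draw $m$ independent outcomes, each equal to $o$ with probability $\kappa^2\langle s,E_os\rangle$ and to $?$ otherwise. Then

$$\Pr(R=\,?)\le1/4,\qquad\Pr(R=1-y)\le\delta.$$

The first layer of our network receives $u=x+d_1$ and has the nodes

$$\sigma\big(4(\varsigma u_k-r)/\gamma\big),\qquad k\in[n],\quad\varsigma\in\{\pm1\},\quad r\in\tfrac\gamma4\mathbb Z\cap[-2,2].$$

It has at most $34/\gamma$ nodes per coordinate.

**Lemma 1.** *(a) The first layer is $(m_0,0)$-readable with $m_0=\lceil K^C\rceil$.*

*(b) A $(\theta,\delta)$-rich layer is $(m,m\delta)$-readable with $m=\lceil2/(\kappa^2\theta)\rceil$.*

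*Proof.* (a) Let the outcomes be the nodes, and let $E_o$ be the coordinate projection onto node $o$. Say that node $(k,\varsigma,r)$ *excludes* $x'$ if $\varsigma x'_k+\epsilon\le r$. The rule returns $y$ if the observed nodes exclude all points of $X_{1-y}$ but not all points of $X_y$. If there is no such $y$, it returns $?$.

An observed node has nonzero output, so it does not exclude the true input $x\in X_y$. The rule is therefore never wrong.

Let $x'\in X_{1-y}$ and $\varsigma(x_k-x'_k)\ge2\epsilon+\gamma$. Choose a grid point $r\in[\varsigma x'_k+\epsilon,\ \varsigma x'_k+\epsilon+\gamma/4]$. The node $(k,\varsigma,r)$ excludes $x'$, and it outputs 1 at $x$ under every perturbation.

In case (i), weight the $M\le17K$ nodes uniformly. The rule is conclusive once all nodes with output 1 have been observed. This fails with probability at most $Me^{-\kappa^2m_0/M}$.

In case (ii), divide $\mu_k$ equally among the nodes of coordinate $k$. Each draw excludes a given $x'\in X_{1-y}$ with probability at least $\kappa^2\rho\gamma/34$. The failure probability is at most $Ne^{-\kappa^2\rho\gamma m_0/34}$.

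Since $K\ge2$, both bounds are at most $1/4$ for a large enough $C$.

(b) Take $O=\{0,1\}$ and return the first outcome other than $?$, if there is one. The rule is inconclusive with probability at most $e^{-2}$ and wrong with probability at most $m\delta$. ∎

**Lemma 2.** *There is an absolute constant $c_1>0$ such that the following holds. Let a layer with $M$ nodes be $(m,\delta)$-readable, where $0<\delta\le c_1/\sqrt m$. Then the enrichment layer (3) with $\tau=\delta/(10m)$ is $(c_1/\sqrt m,\,4\delta)$-rich. It has at most $M^m(20m/\delta)^{2m+2}$ nodes.*

*Proof.* The node count follows from $|G_\tau|\le(2/\tau)^2$.

Fix a pattern $h$ of class $y$ and a perturbed version $u$ of it. None of the operators constructed below depends on $y$, $h$ or $u$. We use complex Hilbert spaces. Taking real parts of the final operators preserves their order relations and their quadratic forms on real vectors.

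Let $k_l\sim\mu$ and $\omega_l\sim p$ for $l\in[m]$, and let $b/\sqrt m\sim p$, all independently. On this probability space, define

$$t=\sum\nolimits_{l}\omega_lu_{k_l},\qquad v=\mathbb I\{b<t\}.$$

The function $v$ is the output of an ideal layer with a continuum of nodes.

*Step 1: Removing the perturbation.* Define $J:L^2(\mu\otimes p)\to L^2(\mu)$ by

$$(Jg)(k)=\kappa\int a(\omega)g(k,\omega)p(\omega)\,d\omega.$$

By Cauchy–Schwarz, $\|J\|\le1$. For $\lambda\in[1,2]$, the unit vector $g_\lambda(k,\omega)=e^{\mathrm i\lambda\omega u_k}$ satisfies

$$(Jg_\lambda)(k)=\kappa\,\varphi(\lambda u_k).$$

If $h_k=0$, then $|\lambda u_k|\le\frac12$. If $h_k=1$, then $\lambda u_k\in[\frac34,\frac52]$. Thus $Jg_\lambda$ is $\kappa$ times a completion of $h$.

*Step 2: Combining $m$ copies.* Set $P_o=J^*E_oJ$ for $o\in O$, and $P_?=I-\sum_{o\in O}P_o\succeq0$. Define

$$A_z=\sum_{R(o_1,\dots,o_m)=z}P_{o_1}\otimes\dots\otimes P_{o_m},\qquad z\in\{0,1,?\}.$$

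These operators are positive semidefinite and sum to $I$. By Step 1, the quadratic form of $A_z$ at $g_\lambda^{\otimes m}=e^{\mathrm i\lambda t}$ equals $\Pr(R=z)$ in Definition 2, for a completion of $h$. Hence

$$\langle e^{\mathrm i\lambda t},A_?e^{\mathrm i\lambda t}\rangle\le\tfrac14,\qquad\langle e^{\mathrm i\lambda t},A_{1-y}e^{\mathrm i\lambda t}\rangle\le\delta\qquad\forall\lambda\in[1,2].\tag{4}$$

*Step 3: Extracting the copies from $v$.* Let $\nu$ be uniform on $[\frac54,\frac74]$. Define an operator from functions of $(k,\omega,b)$ to functions of $(k,\omega,\nu)$ by

$$(Hg)(k,\omega,\nu)=\int_{\mathbb R}g(k,\omega,b)\,\frac{\partial}{\partial b}\Big[\psi(b/\sqrt m)e^{\mathrm i\nu b}\Big]\,db.$$

The derivative equals $\big[m^{-1/2}\psi'+\mathrm i\nu\psi\big](b/\sqrt m)\,e^{\mathrm i\nu b}$. Plancherel's identity, applied to each of the two terms, gives

$$\mathbb E_\nu|Hg|^2\le32\pi\int|g|^2\,(\psi'^2+\psi^2)(b/\sqrt m)\,db\le C_2\sqrt m\;\mathbb E_b|g|^2.$$

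Here $C_2\ge1$ is an absolute constant, which exists because $(\psi'^2+\psi^2)/p$ is bounded. Therefore $\|H\|^2\le C_2\sqrt m$.

For the step function $v$, the integral can be evaluated exactly:

$$Hv=\psi(t/\sqrt m)\,e^{\mathrm i\nu t}=\mathbb E_\zeta\,e^{\mathrm i(\nu+\zeta/\sqrt m)t}.$$

All frequencies $\nu+\zeta/\sqrt m$ lie in $[1,2]$. Let $A_z$ act separately for each value of $\nu$. Positive semidefinite quadratic forms are convex, so (4) gives

$$\langle Hv,A_?Hv\rangle\le\tfrac14,\qquad\langle Hv,A_{1-y}Hv\rangle\le\delta.$$

Since $\mathbb Et^2\le(5/4)^2m$, we also have $\|Hv\|^2\ge1-25/256>0.9$.

Put $c_1=1/(8C_2)$, so that $\delta\le1/8$. It follows that $\langle Hv,A_yHv\rangle\ge1/2$. The operators $E'_z=H^*A_zH/(C_2\sqrt m)$ satisfy $E'_0+E'_1\preceq I$ and

$$\langle v,E'_yv\rangle\ge4c_1/\sqrt m,\qquad\langle v,E'_{1-y}v\rangle\le\delta.\tag{5}$$

*Step 4: Passing to finitely many nodes.* Round each $\omega_l$ and $b$ to the nearest point of $G_\tau$. This partitions the probability space into cells indexed by the nodes of (3). Weight each node by the probability of its cell. Vectors on the new layer then embed isometrically as functions that are constant on cells, and we restrict the quadratic forms of $E'_0$ and $E'_1$ to these functions.

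Suppose that $|b|$ and all $|\omega_l|$ are at most $1/\tau$, and that $|t-b|>(2m+2)\tau$. Rounding changes $t-b$ by at most $(2m+1)\tau$, so the corresponding node outputs exactly $v$. By Chebyshev's inequality, and because the density of $b$ is at most 1, the remaining event has probability at most

$$2m\tau^2+(4m+4)\tau\le\delta.$$

Thus the unsaturated nodes have weight at most $\delta$, and every completion $s'$ of the new pattern satisfies $\|s'-v\|\le\sqrt\delta$. The triangle inequality for the seminorms $\langle\cdot,E'_z\,\cdot\rangle^{1/2}$ now turns (5) into

$$\langle s',E'_ys'\rangle\ge c_1/\sqrt m,\qquad\langle s',E'_{1-y}s'\rangle\le4\delta.\qquad∎$$

The last layers use the following OR, AND, NOT and copy gates on perturbed inputs:

$$\sigma\Big(\frac{u_1+u_2-2\epsilon_0}{1-4\epsilon_0}\Big),\quad\sigma\Big(\frac{u_1+u_2-1-2\epsilon_0}{1-4\epsilon_0}\Big),\quad\sigma\big(\tfrac32-2u_1\big),\quad\sigma\big(2u_1-\tfrac12\big).$$

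They are exact when the unperturbed inputs are bits. So any function of $q$ bits can be computed with size and depth that depend only on $q$. Moreover, one input equal to 1 forces OR to output 1, and one input equal to 0 forces AND to output 0, whatever the other input in $[0,1]$ is.

**Lemma 3.** *Let $u$ be the perturbed output of a layer with $M$ nodes, and let $T$ be an affine map into a Euclidean space of dimension at most $M$. Suppose that, under all perturbations, $\|Tu\|\le r_0$ on class 0 and $\|Tu\|\ge r_1$ on class 1, where $0<r_0<r_1$. Then $C'$ further layers of width at most $(2M)^{C'}$ output the label exactly, where $C'$ depends only on $r_1/r_0$.*

*Proof.* Rescale so that $r_0=1$, and put $r=(1+r_1)/2$. For a standard Gaussian vector $g$, consider the node

$$\sigma\big((g^\top Tu-1)/(r-1)\big).$$

Let $\bar\Phi$ be the Gaussian tail function. On class 0, this node is nonzero with probability at most $\bar\Phi(1)$. On class 1, it equals 1 with probability at least $\bar\Phi(r/r_1)>\bar\Phi(1)$.

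By the Vapnik–Chervonenkis theorem, some list of $O(M/\alpha^2)$ vectors approximates the Gaussian measure of every halfspace within $\alpha$. Use one node for each vector, with $\alpha$ equal to a third of the gap. We obtain constants $p_0<p_1$ such that at most a fraction $p_0$ of the nodes are nonzero on class 0, and at least a fraction $p_1$ equal 1 on class 1.

For every $q$-tuple of these nodes, use an OR of ANDs to test whether at least $q(p_0+p_1)/2$ of them equal 1. By Hoeffding's inequality and the forcing property of the gates, a large enough constant $q$ makes at least $90\%$ of these circuits output the label exactly. The average $\bar u$ of their perturbed outputs is then at most $0.35$ on class 0 and at least $0.65$ on class 1. The output node is $\sigma(10\bar u-4)$. ∎

*Proof of Theorem 2.* **Enrichment.** Start from Lemma 1(a), with an error parameter $\delta_0>0$. Alternating Lemma 2 and Lemma 1(b) produces $(m_j,\delta_j)$-readable layers with

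$$m_{j+1}\le C_1\sqrt{m_j},\qquad\delta_{j+1}=4m_{j+1}\delta_j,$$

where $C_1\ge1$ is absolute and the $m_j$ do not depend on $\delta_0$. Each round adds one layer. By induction, $m_j\le C_1^2m_0^{2^{-j}}$. For $\ell=\lceil\ell_\epsilon(m_0)\rceil\le\ell_\epsilon(K)+C$, this gives

$$m_\ell\le C_1^2/\epsilon,\qquad\prod_{j=0}^{\ell}4m_j\le(4C_1^2)^{\ell+1}m_0^2\le K^C.$$

Take $\delta_0=K^{-C_3}$ with $C_3$ large enough, depending only on $\epsilon_0$. Then the hypothesis $\delta_j\le c_1/\sqrt{m_j}$ holds for all $j\le\ell$. One more application of Lemma 2 gives a $(\theta,\delta)$-rich layer with

$$\theta=c_1/\sqrt{m_\ell}\ge(c_1/C_1)\sqrt\epsilon.\tag{6}$$

By increasing $C_3$, we can make $\delta/\theta$ smaller than any prescribed constant that depends on $\epsilon_0$.

The widths satisfy $M_0\le17nK$ and $\log M_{j+1}\le m_j(\log M_j+C\log K)$. By the product bound, they are at most $(2n)^{K^C}$. None of the layers so far depends on the data.

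**Readout when $\theta\ge64\epsilon^2$.** Take $\delta\le\theta/64$ and $T=E_1^{1/2}$. A pattern is a completion of itself. Hence $\|Tu\|\le\sqrt\delta+\epsilon\le\sqrt\theta/4$ on class 0, and $\|Tu\|\ge\sqrt\theta-\epsilon\ge\sqrt\theta/2$ on class 1. Lemma 3 applies.

**Readout when $\theta<64\epsilon^2$.** By (6), $\epsilon$ and $\theta$ are now bounded below by absolute constants. Let $s$ be a Boolean completion of the pattern. Let $z=(1-2s,\mathbf 1)$, a unit vector in $L^2([M]\times\{1,2\})$ with the two halves weighted equally. The contraction $J_0(z_1,z_2)=(z_2-z_1)/2$ maps $z$ to $s$. For an integer $q$, set

$$P_y=J_0^*E_yJ_0,\qquad A=\sum_{l=1}^q(I-P_0-P_1)^{\otimes(l-1)}\otimes P_1\otimes I^{\otimes(q-l)}.$$

As in Step 2, $A$ represents a rule on $q$ draws: it accepts when the first conclusive outcome is 1. Thus $0\preceq A\preceq I$. Its quadratic form at $z^{\otimes q}$ is at most $q\delta$ on class 0, and at least $1-(1-\theta)^q-q\delta$ on class 1.

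Each entry of $z^{\otimes q}$ equals $1-2\chi$, where $\chi$ is a parity of at most $q$ bits of $s$. Append circuits of equal depth for all these parities, and let $u$ be their perturbed output. The circuits that read an unsaturated node have total weight at most $q\delta$, so

$$\|(1-2u)-z^{\otimes q}\|\le2\epsilon_0+2\sqrt{q\delta}.$$

For $Tu=A^{1/2}(1-2u)$, we obtain

$$\|Tu\|\le2\epsilon_0+3\sqrt{q\delta}\quad\text{on class 0},$$

$$\|Tu\|\ge\sqrt{1-(1-\theta)^q-q\delta}-2\epsilon_0-2\sqrt{q\delta}\quad\text{on class 1}.$$

Since $2\epsilon_0<1-2\epsilon_0$, we can choose $q$ large and then $\delta$ small, depending only on $\epsilon_0$, so that Lemma 3 applies. In both cases, the readout adds at most $C$ layers and raises the width to at most a constant power.

**General activations.** Let $\eta=\min\{\epsilon,\ \gamma/4,\ (1/4-\epsilon_0)/2\}$. After an affine change of its argument, $\sigma$ is uniformly within $\eta$ of a hard-saturating function $\sigma'$. Apply the result to $\sigma'$, with radius $\epsilon+\eta$, slack $\gamma/2$, and $(\epsilon_0+1/4)/2$ in place of $\epsilon_0$. This changes only the constants.

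Replacing $\sigma'$ by $\sigma$ acts as an additional hidden perturbation of size at most $\eta$, followed by an output error of at most $\eta<1/3$. The resulting network separates the classes at radius $\epsilon$. ∎

## C. Proof of Theorem 3

We first construct a bounded perturbation that is spread out in every direction almost as well as a given Gaussian.

**Lemma 4.** *Let $\Sigma\succeq0$ have diagonal entries at most 1, and let $0<\beta\le1/2$. There is a random vector $\xi$ with $\|\xi\|_\infty\le1$ such that, for every $w$ with $w^\top\Sigma w>0$ and every interval $U$,*

$$\Pr(w^\top\xi\in U)\le|U|\sqrt{\frac{2\log(4/\beta)}{w^\top\Sigma w}}+\beta.$$

*Proof.* Put $\eta=(\beta/2)^{3/2}$ and $B=2\sqrt{\log(2/\eta)}$. Let $\mathcal K$ be the compact convex set of positive semidefinite matrices with diagonal entries at most 1. For $\Gamma\in\mathcal K$ and $g\sim N(0,\Gamma)$, write $g=\bar g+r$, where $\bar g$ is $g$ clipped coordinatewise to $[-B,B]$. Then

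$$\mathbb Er_k^2\le\int_0^\infty2t\,e^{-(B+t)^2/2}\,dt\le2e^{-B^2/2}=\eta^2/2.$$

The continuous map $\Gamma\mapsto\Sigma/2+\eta^{-2}\,\mathbb Err^\top$ therefore sends $\mathcal K$ into itself. By Brouwer's theorem, it has a fixed point $\Gamma$. Take $\xi=\bar g/B$ for this fixed point. With $s^2=w^\top\Gamma w$, the fixed-point equation gives

$$s^2\ge w^\top\Sigma w/2,\qquad\mathbb E(w^\top r)^2\le\eta^2s^2.$$

If $w^\top\xi\in U$, then either $|w^\top r|>\beta s/2$, or $w^\top g$ lies in a fixed interval of length $B|U|+\beta s$. The first event has probability at most $\beta/2$, by Chebyshev's inequality. The second has probability at most $(B|U|+\beta s)/(s\sqrt{2\pi})$. The claim follows because $B^2\le6\log(4/\beta)$ and $6/\pi<2$. ∎

*Proof of Theorem 3.* Define

$$v_L=\tfrac14,\qquad v_{j-1}=\frac{\epsilon^2v_j^2}{8\log(8/v_j)}.$$

Suppose that some finitely supported random pair $(x,x')\in X_0\times X_1$ satisfies $\mathbb E(x_k-x'_k)^2\le v_0$ for every $k$. We construct independent random perturbations $d_1,\dots,d_L$, independent of the pair, such that $\Delta_j=h_j(x;d)-h_j(x';d)$ satisfies

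$$\mathbb E\Delta_{j,k}^2\le\mathbb E|\Delta_{j,k}|\le v_j\qquad\forall j\in[L],\ \forall k.\tag{7}$$

Assume that $d_1,\dots,d_{j-1}$ have been constructed. The matrix $\Sigma=\mathbb E\Delta_{j-1}\Delta_{j-1}^\top/v_{j-1}$ has diagonal entries at most 1. Apply Lemma 4 with $\beta=v_j/2$, and set $d_j=\epsilon\xi$.

Consider node $k$ of layer $j$, with weight vector $w$. If $w^\top\Sigma w=0$, its outputs at the two inputs agree almost surely. Otherwise, condition on the pair and on the earlier perturbations. The two outputs are $\sigma(z+\epsilon w^\top\xi)$ and $\sigma(z'+\epsilon w^\top\xi)$, where $z-z'=w^\top\Delta_{j-1}$.

Since $\sigma$ is monotone, exactly one of these outputs exceeds a level $t$ only if $w^\top\xi$ lies in a certain interval of length $|z-z'|/\epsilon$. Integrate the bound of Lemma 4 over $t\in[0,1]$, and use $\mathbb E|w^\top\Delta_{j-1}|\le\sqrt{v_{j-1}\,w^\top\Sigma w}$. This yields

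$$\mathbb E|\Delta_{j,k}|\le\frac{\sqrt{2v_{j-1}\log(8/v_j)}}{\epsilon}+\frac{v_j}2=v_j.$$

Since $|\Delta_{j,k}|\le1$, this proves (7). At the output, it gives $\mathbb E|f(x;d)-f(x';d)|\le1/4$. Separation requires a difference of at least $1/3$, so no such random pair exists.

The convex hull of the vectors $\big((x_k-x'_k)^2\big)_{k\in[n]}$ is therefore disjoint from $(-\infty,v_0]^n$. A hyperplane that separates these convex sets has a nonnegative normal, which we scale to a probability vector $\mu$. It satisfies

$$\sum\nolimits_k\mu_k(x_k-x'_k)^2\ge v_0\qquad\forall(x,x')\in X_0\times X_1.$$

It remains to bound $v_0$. The numbers $q_j=\log\big(8/(\epsilon^2v_j)\big)\ge\log512$ satisfy $q_{j-1}\le2q_j+\log q_j\le3q_j$. Hence

$$q_{j-1}+\log(3q_{j-1})\le2\big(q_j+\log(3q_j)\big).$$

Iterating, and using $\log(3q_L)\le q_L$ and $\epsilon\le1/4$, we conclude that

$$\log(1/v_0)\le q_0\le2^{L+1}\log(32/\epsilon^2)\le9\cdot2^L\log(1/\epsilon).\qquad∎$$
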